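# ON THE RECOVERY OF OBSERVATIONS FROM THE LIMITING ERROR OF A RECURSIVE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

#### Abstract

Consider the recursive kernel estimator $f_n$ of a bounded density $f$ on $R^p$, with gain $a/n$ $(0<a<1/2)$, bandwidth $n^{-r/p}$ $(0<r<1)$ and a bounded kernel $K$ supported by the unit ball. The error $n^a(f_n-Ef_n)$ converges almost surely to a random generalized function $W$. We ask what $W$ reveals about the individual observations. Put $s=p(1-2a)/(2r)$. If $f$ is locally bounded away from zero, the conditional law of each observation given $W$ is absolutely continuous when $K$ belongs to the Sobolev space $H^s$, and singular when it does not. If $K(u)$ is proportional to $(1-|u|^2)_+^\kappa$ with $0\le\kappa<s-1/2$, then $W$ almost surely determines all the observations, in their order.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$ with a common density $f$. Isogai [8] studied the estimator given by $f_0=K$ and

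$$f_n(x)=\Big(1-\frac an\Big)f_{n-1}(x)+\frac an K_n(x-X_n),\qquad K_n(x)=h_n^{-p}K(x/h_n), \tag{1.1}$$

where $0<a\le1$. Following Carroll [4], he proved that $f_n(x)$ remains asymptotically normal under certain random sample sizes, and he enlarged this class of sample sizes in [9]. The proof in [8] rests on a lemma of Rényi [13], by which the normalized error at a point becomes independent of any fixed event. In this sense $f_n(x)$ forgets its early observations. Mokkadem, Pelletier and Slaoui [11] developed the pointwise theory for general gains.

Does the estimator, regarded as a whole function, also forget? If $a<1/2$, the error

$$W_n=n^a(f_n-Ef_n)$$

converges almost surely to a generalized function $W$. This is elementary, and such limits are familiar in stochastic approximation with a small gain (Major and Révész [10]). The problem is to decide how much of the sample survives in $W$, where the kernel placed at each observation lies under infinitely many later ones.

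We take $f$ bounded, $K$ bounded and supported by the unit ball, and

$$0<a<\tfrac12,\qquad h_n=n^{-r/p}\ \ (0<r<1),\qquad s=\frac{p(1-2a)}{2r}. \tag{1.2}$$

The answer depends on whether $K$ has $s$ derivatives in $L^2$. If it has, and $f$ is locally bounded away from zero, then no observation can be recovered from $W$. Moving $X_m$ from one fixed point to another then changes the law of $W$ by an amount of exact order $(mh_m^p)^{-1/2}$ in total variation. If it has not, any two values of $X_m$ give mutually singular laws.

For the kernels proportional to $(1-|u|^2)_+^\kappa$, which include the uniform, Epanechnikov and biweight kernels, the dividing line is $\kappa=s-1/2$. For $\kappa<s-1/2$ we reconstruct the entire sample from $W$. This can happen while all the hypotheses of [8] hold. On the dividing line we prove singularity but do not decide whether reconstruction is possible.

We know of no earlier result on the conditional law of the data given $W$. The closest work is that of Hall, Rinaldo and Wasserman [7], who conceal the observations in a kernel estimate by adding a Gaussian process whose Cameron–Martin space contains the kernel. Here nothing is added. The only noise comes from the later observations, so it is not Gaussian and its terms have the same singularities as the term to be concealed. In finite dimensions, analogous limits for Pólya urns are known to have densities (Chauvin, Mailler and Pouyanne [5]). A transition of a similar kind, for detecting a deleted point in a perturbed lattice, was found by Peres and Sly [12].

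Our main step is to show that the law of $W$ is differentiable, in Skorohod's sense (see Bogachev [3]), along compactly supported functions in $H^s$ with integral zero. Integration by parts through a change in the law of the jumps goes back to Bismut [2]. The idea of cancelling a perturbation in stages, each leaving a residual to the next, is borrowed from Hairer and Mattingly [6].

Section 2 constructs $W$ and collects the linear estimates. Section 3 contains the two theorems. The differentiability lemma is proved in the Appendix.

## 2. Auxiliary Results

Throughout, (1.2) holds, $f$ is bounded, and $K$ is a bounded real Borel function with $\int K=1$ which vanishes outside $B(1)$. Here $B(R)$ is the closed ball of radius $R$ about the origin. The letters $C,c$ denote positive constants which may change from line to line, and $\asymp$ means that a ratio lies between two such constants. We write $\mathcal L(Z)$ for the law of $Z$ and $\|\cdot\|_{TV}$ for the total variation norm.

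Let $\hat g(\omega)=\int e^{-i\omega\cdot x}g(x)dx$. The space $H^\sigma$ consists of the real tempered distributions with $\int|\hat g|^2(1+|\omega|)^{2\sigma}d\omega<\infty$. Put $\mathbb H=H^{-p-2}$ and

$$c_j=\frac{a\Gamma(j)}{\Gamma(j+1-a)},\qquad Q_j^y=c_jK_j(\cdot-y),\qquad Y_j=Q_j^{X_j}-c_jK_j*f.$$

Then

$$c_j\asymp j^{a-1},\qquad h_j^{2s}=j^{2a-1},\qquad c_j^2h_j^{-2s}\asymp j^{-1},\qquad \sum_{j\ge n}c_j^2\le Ch_n^{2s}. \tag{2.1}$$

**PROPOSITION 2.1.** *The series $W=\sum_{j\ge1}Y_j$ converges in $\mathbb H$ almost surely, and $W_n\to W$ almost surely. Hence $W_{N(t)}\to W$ in probability for any random sample sizes $N(t)$ tending to infinity in probability.*

PROOF. Since $|\hat Y_j|\le Cc_j$, the $Y_j$ are independent centered elements of $\mathbb H$ with $\sum E\|Y_j\|_{\mathbb H}^2<\infty$. Thus the series converges. Solving (1.1) gives

$$W_n=\frac{n^a\Gamma(n+1-a)}{n!}\sum_{j\le n}Y_j,$$

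and the factor in front tends to 1. ∎

For $g\in H^s$ define

$$\|g\|_{(n)}^2=\int|\hat g(\omega)|^2(h_n^{-1}+|\omega|)^{2s}d\omega .$$

By (2.1),

$$\|g\|_{(n)}\le\|g\|_{(n')}\le(n'/n)^{1/2}\|g\|_{(n)}\qquad\text{for } n\le n'. \tag{2.2}$$

**LEMMA 2.2.** *Assume $K\in H^s$. Then $|\hat K(\omega)|\le C(1+|\omega|)^{-s}$. Moreover, for all $j$, $y$ and $\psi\in L^2$,*

$$\|Q_j^y\|_{(j)}\le Cj^{-(1-r)/2},\qquad \|c_jK_j*\psi\|_{(j)}\le Cj^{-1/2}\|\psi\|_{L^2}. \tag{2.3}$$

PROOF. Take $\chi\in C_c^\infty$ equal to 1 on $B(1)$, so that $\hat K=(2\pi)^{-p}\hat\chi*\hat K$. The first assertion follows from $1+|\omega|\le(1+|\omega'|)(1+|\omega-\omega'|)$ and the Schwarz inequality.

A change of variables gives $\|Q_j^y\|_{(j)}^2=c_j^2h_j^{-2s-p}\|K\|_{(1)}^2\le Cj^{r-1}$. Finally,

$$c_j^2|\hat K(h_j\omega)|^2(h_j^{-1}+|\omega|)^{2s}\le Cc_j^2h_j^{-2s}\le C/j,$$

which gives the last bound. ∎

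DEFINITION. For integers $1\le d\le n$, an *$(n,d)$-progression* is the set of all integers $j>n$ in one residue class modulo $d$.

The next lemma represents a given function as the change in the mean of $W$ caused by perturbing the densities of the observations in a progression.

**LEMMA 2.3.** *Assume $K\in H^s$, and let $I$ be an $(n,d)$-progression. For compactly supported $g\in H^s$ with $\int g=0$ there are real functions $\psi_j$ $(j\in I)$, linear in $g$, such that $\int\psi_j=0$ and*

$$g=\sum_{j\in I}c_jK_j*\psi_j\ \text{ in }L^2,\qquad \sum_{j\in I}\|\psi_j\|_{L^2}^2\le C_1^2\,d\,\|g\|_{(n)}^2 .$$

*Each $\psi_j$ is supported within distance $C_0h_n$ of the support of $g$. The constants $C_0,C_1$ do not depend on $n,d,I$ or $g$.*

PROOF. For $b\ge0$ put

$$I(b)=I\cap(2^bn,2^{b+1}n],\qquad \delta_b=2^{-br/p}h_n,\qquad \sigma_b=\sum_{j\in I(b)}c_j .$$

Define $g_0=g$ and

$$\psi_j=g_b/\sigma_b\quad(j\in I(b)),\qquad g_{b+1}=g_b-\sum_{j\in I(b)}c_jK_j*\psi_j .$$

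The assertions on linearity, integrals and supports hold, with $C_0=\sum_b2^{-br/p}$. Since $\#I(b)\asymp2^bn/d$ and $\sigma_b\asymp(2^bn)^a/d$, we have

$$\sum_{j\in I(b)}\|\psi_j\|_{L^2}^2\le Cd\,\delta_b^{-2s}\|g_b\|_{L^2}^2. \tag{2.4}$$

Now $\hat g_{b+1}=m_b\hat g_b$, where $m_b(\omega)=1-\sigma_b^{-1}\sum_{j\in I(b)}c_j\hat K(h_j\omega)$. Lemma 2.2 and the Lipschitz continuity of $\hat K$ give

$$|m_b(\omega)|\le1+C(\delta_b|\omega|)^{-s},\qquad |m_b(\omega)|\le C\delta_b|\omega| .$$

Fix $\omega$, and let $b_0$ be the least $b\ge0$ with $\delta_b|\omega|\le1$. The first inequality yields $|\hat g_b(\omega)|\le C|\hat g(\omega)|$ for $b\le b_0$. The second then yields

$$|\hat g_{b_0+k}(\omega)|\le C^{k+1}2^{-rk(k-1)/(2p)}|\hat g(\omega)|\qquad(k\ge0).$$

Therefore

$$\sum_b\delta_b^{-2s}|\hat g_b(\omega)|^2\le C\delta_{b_0}^{-2s}|\hat g(\omega)|^2\le C(h_n^{-1}+|\omega|)^{2s}|\hat g(\omega)|^2 .$$

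Integrating and using (2.4), we obtain the required bound, and also $g_b\to0$ in $L^2$. The series for $g$ converges absolutely in $L^2$, because $\sum c_j\|\psi_j\|_{L^2}<\infty$ by the Schwarz inequality. ∎

Let $\mu_{m,y}=\mathcal L(W-Q_m^{X_m}+Q_m^y)$. This is the conditional law of $W$ given $X_m=y$. Put

$$\Sigma(\omega)=\sum_{j\ge1}c_j^2|\hat K(h_j\omega)|^2,\qquad \Lambda_m(y,z)=(2\pi)^{-p}\int\frac{|\hat Q_m^y-\hat Q_m^z|^2}{\Sigma}\,d\omega .$$

The function $\Sigma$ is even, bounded, continuous and positive. In the next two lemmas no smoothness of $K$ is assumed.

**LEMMA 2.4.** *We have $\|\mu_{m,y}-\mu_{m,z}\|_{TV}\ge c\min\{1,\Lambda_m(y,z)^{1/2}\}$, where $c$ depends only on $\|f\|_\infty$. If $\Lambda_m(y,z)=\infty$, the two laws are mutually singular.*

PROOF. We may assume $y\ne z$. Let $g=Q_m^y-Q_m^z$, and define a real function $\theta$ by $\hat\theta=1_{B(T)}\hat g/\Sigma$. Then $w\mapsto\langle w,\theta\rangle$ is continuous on $\mathbb H$, and $\Lambda:=\langle g,\theta\rangle$ increases to $\Lambda_m(y,z)$ as $T\to\infty$.

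The distributions of this functional under the two laws differ by a translation of size $\Lambda$. Their common variance is at most

$$\|f\|_\infty\sum_j\int\langle Q_j^x,\theta\rangle^2dx=\|f\|_\infty(2\pi)^{-p}\int|\hat\theta|^2\Sigma\,d\omega=\|f\|_\infty\Lambda .$$

The second assertion follows from the Chebyshev inequality.

For the first, take $t=\min\{\Lambda^{-1},(\|f\|_\infty\Lambda)^{-1/2}\}$. At $t$ the two characteristic functions have modulus at least $1/2$. Hence they differ by at least $|e^{it\Lambda}-1|/2\ge t\Lambda/4$. Now let $T\to\infty$. ∎

**LEMMA 2.5.** *Suppose that $\Lambda_m(y,z)<\infty$ for some $m$ and some $y\ne z$. Then $\Sigma(\omega)\le C(1+|\omega|)^{-2s}$ and $K\in H^s$.*

PROOF. Put $g=Q_m^y-Q_m^z$ and $D=|\hat g|^2/\Sigma\in L^1$. Take an integer $M>2/|z-y|$. The sum

$$G=\sum_{k=0}^{M-1}g(\cdot-k(z-y))=Q_m^y-Q_m^{y+M(z-y)}$$

is a difference of two functions with disjoint supports. Thus $Q_m^y=\chi G$ for some $\chi\in C_c^\infty$. As $|\hat G|\le M|\hat g|$, the Schwarz inequality gives

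$$|\hat K(h_m\omega)|^2\le C\,(|\hat\chi|*D)(\omega)\,(|\hat\chi|*\Sigma)(\omega). \tag{2.5}$$

For $T\ge1$ let $w_T(\omega)=\min(1+|\omega|,T)^{2s}$ and $\beta_T=\sup w_T\Sigma<\infty$. For $0<h\le1$ we have

$$w_T(\omega)\le w_T(\omega')(1+|\omega-\omega'|)^{2s},\qquad w_T(h\omega)\le w_T(\omega)\le h^{-2s}w_T(h\omega). \tag{2.6}$$

In particular $w_T\cdot(|\hat\chi|*\Sigma)\le C\beta_T$. Here and below the constants do not depend on $T$. From (2.5) and (2.6),

$$w_T(u)|\hat K(u)|^2\le C\beta_T\varepsilon_k\qquad\text{for }k\le|u|<k+1, \tag{2.7}$$

where $\varepsilon_k$ is the supremum of $(|\hat\chi|*D)(u/h_m)$ over this shell. Since

$$|\hat\chi(u/h_m-\omega')|\le C\big(1+\big||u|-h_m|\omega'|\big|\big)^{-2},$$

we have $\sum_k\varepsilon_k\le C\int D<\infty$.

Fix an integer $k_0\ge1$, and split the series for $w_T(\omega)\Sigma(\omega)$ according to the size of $h_j|\omega|$. By the last relation in (2.1), the terms with $h_j|\omega|<k_0$ contribute at most $C(1+k_0)^{2s}$. For $k\ge k_0$, the indices with $k\le h_j|\omega|<k+1$ are within a factor $2^{p/r}$ of each other, so the sum of their reciprocals is bounded. By (2.1), (2.6) and (2.7), they contribute at most $C\beta_T\varepsilon_k$. Thus

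$$\beta_T\le C(1+k_0)^{2s}+C\beta_T\sum_{k\ge k_0}\varepsilon_k .$$

Choosing $k_0$ large, we find that $\beta_T$ is bounded in $T$. This is the first assertion. Together with $D\in L^1$ it gives $g\in H^s$. Hence $Q_m^y=\chi G\in H^s$, and so $K\in H^s$. ∎

## 3. Main Results

DEFINITION. We say that $f$ satisfies *Condition P* if $\inf_{B(R)}f>0$ for every $R$.

Write $W^{(n)}=\sum_{j>n}Y_j$.

**LEMMA 3.1.** *Assume $K\in H^s$ and Condition P. For each $R\ge1$ there is a constant $C$ such that*

$$\|\mathcal L(W^{(n)}+g)-\mathcal L(W^{(n)})\|_{TV}\le C\|g\|_{(n)}$$

*for all $n\ge1$ and all $g\in H^s$ supported by $B(R+1)$ with $\int g=0$.*

We prove this in the Appendix.

**THEOREM 3.2.** *Under the standing assumptions of Section 2 the following hold.*

(i) *Suppose that $K\in H^s$ and that $f$ satisfies Condition P. Then for every $m$ the conditional law of $(X_1,\dots,X_m)$ given $W$ is almost surely absolutely continuous. In particular, $P\{\Psi(W)=X_m\}=0$ for every Borel map $\Psi$. Moreover, for each $R\ge1$ there are $c,C>0$ such that*

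$$c\,(mh_m^p)^{-1/2}\le\|\mu_{m,y}-\mu_{m,z}\|_{TV}\le C\,(mh_m^p)^{-1/2} \tag{3.1}$$

*for all $m$ and all $y,z\in B(R)$ with $|y-z|\ge h_m$.*

(ii) *Suppose that $K\notin H^s$. Then $\mu_{m,y}\perp\mu_{m,z}$ for all $m$ and $y\ne z$. The conditional law of $X_m$ given $W$ is almost surely singular with respect to Lebesgue measure.*

PROOF. Let $\mu=\mathcal L(W)$.

(i) For $\mathbf y=(y_1,\dots,y_m)$ let $\mu_{\mathbf y}$ be the law of $W^{(m)}+\sum_{j\le m}(Q_j^{y_j}-c_jK_j*f)$. Translation is continuous in $H^s$, so by Lemma 3.1 the map $\mathbf y\mapsto\mu_{\mathbf y}$ is continuous in total variation.

If $\mu(A)=0$, then $\int\mu_{\mathbf y}(A)\prod f(y_j)\,d\mathbf y=0$. Continuity and Condition P then give $\mu_{\mathbf y}(A)=0$ for every $\mathbf y$. Thus $\mu_{\mathbf y}\ll\mu$ for all $\mathbf y$. By the Fubini theorem, the joint law of $(X_1,\dots,X_m)$ and $W$ is absolutely continuous with respect to the product of their laws. This proves the first assertion.

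The upper bound in (3.1) follows from (2.3) and Lemma 3.1 with $n=m$ and $g=Q_m^y-Q_m^z$. Indeed $mh_m^p=m^{1-r}$, and adding the independent sum $\sum_{j<m}Y_j$ cannot increase the distance.

By continuity, $\mu_{1,y}$ and $\mu_{1,z}$ fail to be singular for some $y\ne z$. Lemmas 2.4 and 2.5 therefore show that $\Sigma(\omega)\le C|\omega|^{-2s}$. Hence, for any $m,y,z$ and with $v=(y-z)/h_m$,

$$\Lambda_m(y,z)\ge c\,c_m^2h_m^{-2s-p}\int|\hat K(u)|^2|u|^{2s}|1-e^{iu\cdot v}|^2du .$$

The integral is continuous and positive for $v\ne0$, and it has a positive limit as $|v|\to\infty$. It is thus bounded below on $|v|\ge1$. The lower bound in (3.1) now follows from (2.1) and Lemma 2.4.

(ii) The first assertion follows from Lemmas 2.5 and 2.4. Let $D(y,w)$ be the density of the absolutely continuous part of $\mathcal L(X_m,W)$ with respect to $\mathcal L(X_m)\otimes\mu$. For $\mathcal L(X_m)$-almost every $y$ we have $D(y,\cdot)\mu\le\mu_{m,y}$.

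For these $y$ the sets $\{D(y,\cdot)>0\}$ are pairwise disjoint up to $\mu$-null sets, so only countably many have positive measure. Hence $D=0$ almost everywhere. The conditional law of $X_m$ is therefore almost surely singular with respect to $\mathcal L(X_m)$. It is carried by $\{f>0\}$, so it is also singular with respect to Lebesgue measure. ∎

A singular conditional law need not be a point mass. We can say more for the kernels

$$K(u)=C_{p,\kappa}(1-|u|^2)^\kappa\,1\{|u|<1\},\qquad\kappa\ge0. \tag{3.2}$$

Here $\hat K(\omega)$ is a positive multiple of $|\omega|^{-p/2-\kappa}J_{p/2+\kappa}(|\omega|)$, where $J$ is the Bessel function (Stein and Weiss [15], Chapter IV). Put $\nu=\kappa+(p+1)/2$. Then for some $A_0>0$,

$$\hat K(\omega)=A_0|\omega|^{-\nu}\{\cos(|\omega|-\pi\nu/2)+O(|\omega|^{-1})\}\qquad\text{as }|\omega|\to\infty. \tag{3.3}$$

In particular, $K\in H^s$ if and only if $\kappa>s-1/2$.

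**THEOREM 3.3.** *Let $f$ be bounded, let (1.2) hold, and let $K$ be given by (3.2) with $\kappa<s-1/2$. Then there are Borel maps $\Psi_m:\mathbb H\to R^p$ such that*

$$P\{\Psi_m(W)=X_m\text{ for all }m\}=1 .$$

*The map $\Psi_m$ depends only on $p$ and $h_m$.*

PROOF. Fix $m$. Let $\chi\ge0$ be a smooth function, not identically zero, supported by the ball of radius $1/2$ about $(1,0,\dots,0)$. For $\lambda=1,2,\dots$ put

$$T_\lambda^\pm(y)=\lambda^\nu\int\chi(\pm u)e^{i\lambda(u\cdot y-h_m|u|)}\hat W(\lambda u)\,du,\qquad M_\lambda=\min(|T_\lambda^+|,|T_\lambda^-|).$$

Let $y_\lambda$ be the lexicographically first maximizer of $M_\lambda$ on the grid $\mathcal G_\lambda=\lambda^{-2}\mathbb Z^p\cap B(\lambda)$. The factor $\lambda^\nu$ has no effect on $y_\lambda$. Define $\Psi_m(W)=\lim y_\lambda$ if the limit exists, and $0$ otherwise. We must show that $y_\lambda\to X_m$ almost surely.

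By Proposition 2.1,

$$T_\lambda^\pm(y)=\sum_j\{t_j^\pm(y-X_j)-Et_j^\pm(y-X_j)\}, \tag{3.4}$$

where

$$t_j^\pm(z)=c_j\lambda^\nu\int\chi(\pm u)e^{i\lambda(u\cdot z-h_m|u|)}\hat K(h_j\lambda u)\,du .$$

Since $\nu<s+p/2$, (3.3) gives

$$\|t_j^\pm\|_\infty\le Cc_jh_j^{-\nu}\le Cj^{-(1-r)/2}\qquad\text{for all }\lambda. \tag{3.5}$$

Choose $\sigma$ with $\kappa+1/2<\sigma<\min(s,\nu)$, and put $\varepsilon=2\sigma-2\kappa-1>0$. By the Plancherel theorem, the bound $|\hat K(\omega)|\le C|\omega|^{-\sigma}$ and (2.1),

$$\sum_jE|t_j^\pm(y-X_j)|^2\le C\lambda^{2\nu-p}\sum_jc_j^2(h_j\lambda)^{-2\sigma}\le C\lambda^{-\varepsilon} \tag{3.6}$$

uniformly in $y$. Set

$$\delta=\tfrac16A_0c_mh_m^{-\nu}\int\chi(u)|u|^{-\nu}du .$$

We first treat the late terms in (3.4). By Bennett's inequality [1], a sum of independent centered real variables, bounded by $b$ and of total variance at most $V$, exceeds $x$ in absolute value with probability at most $2(eV/(bx))^{x/b}$. Apply this with $x=\delta/2$ to the real and imaginary parts of the sum over $j>J$. By (3.5) we can fix $J\ge m$ so large that $\varepsilon\delta/(2b)\ge3p+2$.

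For each $y$ this sum then exceeds $\delta$ in modulus with probability $O(\lambda^{-3p-2})$, while $\mathcal G_\lambda$ has $O(\lambda^{3p})$ points. By (3.6) the expectations with $j\le J$ tend to zero uniformly. Hence the Borel–Cantelli lemma gives

$$\limsup_{\lambda\to\infty}\max_{y\in\mathcal G_\lambda}\Big|T_\lambda^\pm(y)-\sum_{j\le J}t_j^\pm(y-X_j)\Big|\le\delta\qquad\text{a.s.} \tag{3.7}$$

For $j\le J$, (3.3) gives, uniformly in $z$,

$$t_j^\pm(z)=\tfrac12A_0c_jh_j^{-\nu}\big\{e^{-i\pi\nu/2}F_\lambda^\pm(z,h_j-h_m)+e^{i\pi\nu/2}F_\lambda^\pm(z,-h_j-h_m)\big\}+O(\lambda^{-1}), \tag{3.8}$$

where

$$F_\lambda^\pm(z,\alpha)=\int\chi(\pm u)|u|^{-\nu}e^{i\lambda(u\cdot z+\alpha|u|)}du .$$

The value $\alpha=0$ occurs only in the first term for $j=m$. The modulus of this term tends to $3\delta$ if $z=O(\lambda^{-2})$. It tends to zero uniformly for $z$ bounded away from $0$.

Suppose that $p\ge2$ and $\alpha\ne0$. On the ball which supports $\chi(\pm\cdot)$, the second derivative of $u\cdot z+\alpha|u|$ in $u_2$ is bounded away from zero and does not depend on $z$. Van der Corput's lemma (Stein [14], Chapter VIII) gives $F_\lambda^\pm(z,\alpha)=O(\lambda^{-1/2})$ uniformly in $z$. In this case put $E^+=E^-=\{X_m\}$.

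Suppose that $p=1$. The phase is then $\lambda u(z\pm\alpha)$, so $F_\lambda^\pm(z,\alpha)\to0$ uniformly for $z$ bounded away from $\mp\alpha$. In this case put

$$E^\pm=\{X_j\pm h_m-h_j,\ X_j\pm h_m+h_j:\ j\le J\}.$$

The $X_j$ are independent with a density, and the $h_j$ are distinct. Hence almost surely $E^+\cap E^-=\{X_m\}$, and the point $X_m$ arises only from the term with $\alpha=0$.

In both cases $\sum_{j\le J}t_j^\pm(y-X_j)\to0$ uniformly for $y$ bounded away from the finite set $E^\pm$. At the grid point nearest to $X_m$, its modulus tends to $3\delta$ for both signs. By (3.7), almost surely, for every $\zeta>0$,

$$\liminf_{\lambda\to\infty}\max_{\mathcal G_\lambda}M_\lambda\ge2\delta,\qquad \limsup_{\lambda\to\infty}\ \max_{y\in\mathcal G_\lambda,\,|y-X_m|\ge\zeta}M_\lambda(y)\le\delta .$$

Thus $y_\lambda\to X_m$. ∎

EXAMPLE. Let $f$ be the standard normal density on $R^4$, and take $a=1/4$ and $r=3/5$. Since $\max\{p/(p+4),1-2a\}<r<1$, conditions (H1)–(H6) of [8] hold. With either the Epanechnikov kernel $(\kappa=1)$ or the biweight kernel $(\kappa=2)$, the normalized error at each point is asymptotically normal and asymptotically independent of $X_1,\dots,X_m$. Here $s=5/3$. Thus $W$ determines every observation for the first kernel, and none for the second.

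For $p=1$, $h_n=n^{-1/5}$ and bounded $f$ satisfying Condition P, the transition occurs at $a=2/5$ for the uniform kernel and at $a=1/5$ for the Epanechnikov kernel. With the biweight kernel no observation can be recovered for any $a\in(0,1/2)$.

REMARK 1. If $K$ is symmetric, then $\|K_j*f-f\|_{\mathbb H}\le Ch_j^2$. If also $ap<2r$, as in the four-dimensional example, then $\sum c_jh_j^2<\infty$. In that case $n^a(f_n-f)$ itself converges, to $W$ plus a nonrandom element of $\mathbb H$.

REMARK 2. Condition P cannot simply be omitted from Theorem 3.2(i). Let $p=1$, let $K>0$ on $(-1,1)$, and let $f$ be supported by $[0,\varepsilon]$ with $\varepsilon<1-h_2$. On $(h_2+\varepsilon,\infty)$ we have $W=Y_1$, and this determines $X_1$ however smooth $K$ may be.

## Appendix

PROOF OF LEMMA 3.1. By Lemma 2.3, a shift by $g$ can be imitated to first order by perturbing the densities of the $X_j$. We cancel the higher-order effects of each perturbation by means of much later observations, to which the same argument applies.

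Fix $R$. Put $\eta=(1-r)/8$ and $\gamma=2/\eta$, and fix an integer $q\ge(\gamma+2)/(3\eta)$. Write

$$j^*=\lceil j^{1+\eta}\rceil,\qquad R_n=R+2-h_n^{1/2}.$$

Let $\mathcal H_n$ be the Hilbert space of all $g\in H^s$ supported by $B(R_n)$ with $\int g=0$, under the norm $\|\cdot\|_{(n)}$. For all sufficiently large $n$,

$$R_n+(C_0+1)h_n\le R_{j^*}\quad\text{and}\quad qn^\eta\le(j^*)^\eta\qquad\text{for all }j>n. \tag{A.1}$$

Let $\mathcal T$ be the class of functions $\phi(w)=\Phi(\ell_1(w),\dots,\ell_k(w))$ on $\mathbb H$. Here the $\ell$'s are continuous linear functionals, and $\Phi$ is smooth and bounded together with each of its derivatives. The total variation norm of a signed measure on $\mathbb H$ is the supremum of its integrals over $\phi\in\mathcal T$ with $\|\phi\|_\infty\le1$. We write $\partial_v$ for the derivative in the direction $v$, and $\|\cdot\|_2$ for the norm of $L^2(P)$.

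To start an induction we add a Gaussian term, which will be removed at the end. Fix an integer $L$. Let $\xi_1,\xi_2,\dots$ be independent white noises on $B(R+2)$, independent of the observations. Put $G_j=\int Q_j^y\,\xi_j(dy)$ for $j>L$, and $G_j=0$ for $j\le L$. Then $E\|G_j\|_{\mathbb H}^2\le Cc_j^2$. For a set $I$ of indices let

$$Z_I=\sum_{j\in I}(Y_j+G_j),\qquad \mathcal F_I=\sigma(X_j,\xi_j:\ j\in I).$$

Finally put $f_*=\inf_{B(R+2)}f$ and $A=1+C_1+C_1f_*^{-1/2}$.

**CLAIM.** *There is an $n_0$, independent of $L$, with the following property. If $n\ge n_0$ and $I$ is an $(n,d)$-progression with $d\le n^\eta$, then there is a linear map $S:\mathcal H_n\to L^2(\mathcal F_I)$ such that, for all $g\in\mathcal H_n$ and $\phi\in\mathcal T$,*

$$\|S(g)\|_2\le A\sqrt d\,\|g\|_{(n)}, \tag{A.2}$$

$$\big|E\partial_g\phi(Z_I)-E[S(g)\phi(Z_I)]\big|\le n^{-\gamma}\|g\|_{(n)}\|\phi\|_\infty. \tag{A.3}$$

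We take $n_0$ so large that (A.1) holds for $n\ge n_0$, and enlarge it in Step 3. The constants $C$ in the proof of the Claim do not depend on $L,n_0,n,I,j,g$ or $\phi$. Given $I$ and $g$, take $\psi_j$ from Lemma 2.3 and set

$$e_j=c_jK_j*\psi_j=\int\psi_j(y)Q_j^y\,dy,\qquad \Delta=\Big(\sum_{j\in I}\|\psi_j\|_{L^2}^2\Big)^{1/2}\le C_1\sqrt d\,\|g\|_{(n)} .$$

Thus $g=\sum e_j$. Each $\psi_j$ is supported by $B(R_n+C_0h_n)\subset B(R+2)$, so that $\|\psi_j\|_{L^1}\le C\|\psi_j\|_{L^2}$.

If $n\ge L$, put $S(g)=\sum_{j\in I}\int\psi_j\,d\xi_j$. Then $\|S(g)\|_2=\Delta$, and the left side of (A.3) vanishes by Gaussian integration by parts. We proceed by downward induction. Let $n_0\le n<L$, and assume the Claim for all larger values of $n$.

*Step 1. Higher derivatives.* Fix $j\in I$. Divide $\{k\in I:k>j^*\}$ into $q$ disjoint $(j^*,qd)$-progressions $I_1,\dots,I_q$. By (A.1) the induction hypothesis applies to each of them. It supplies maps $S_1,\dots,S_q$ on $\mathcal H_{j^*}$, depending on $j$, whose norms are at most $M$ and whose error constants in (A.3) are at most $\tau$, where

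$$M=A\sqrt{qd}\le Cj^{\eta/2},\qquad \tau=j^{-\gamma-2}\le1\le M .$$

In Steps 1–3 the unmarked norm is $\|\cdot\|_{(j^*)}$. For $v\in\mathcal H_{j^*}$ define operators on $\mathcal T$ by

$$D_k\phi(w)=E\partial_v\phi(w+Z_{I_k}),\qquad D_k'\phi(w)=E[S_k(v)\phi(w+Z_{I_k})].$$

With respect to the supremum norm, $D_k'$ has norm at most $M\|v\|$, and $D_k-D_k'$ has norm at most $\tau\|v\|$.

Let $1\le l\le q$ and $Z'=Z_{I_1}+\dots+Z_{I_l}$. Comparing $D_1\cdots D_l$ with $D_1'\cdots D_l'$ and using independence, we get for every $w\in\mathbb H$

$$\big|E\partial_v^l\phi(w+Z')-E[S_1(v)\cdots S_l(v)\phi(w+Z')]\big|\le l\tau(2M)^{l-1}\|v\|^l\|\phi\|_\infty, \tag{A.4}$$

$$|E\partial_v^l\phi(w+Z')|\le(2M\|v\|)^l\|\phi\|_\infty. \tag{A.5}$$

We shall use these conditionally on $X_j$ and $Z_I-Z'$, which are independent of $\mathcal F_{I_1\cup\dots\cup I_l}$.

By (2.2) and (2.3),

$$M\|Q_j^y\|\le Cj^{-3\eta},\qquad M\|c_jK_j*\psi\|\le Cj^{\eta-1/2}\|\psi\|_{L^2}\quad(\psi\in L^2). \tag{A.6}$$

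*Step 2. Perturbing one observation.* Put

$$u_j=\frac{\psi_j(X_j)}{f(X_j)},\qquad \rho_j=\frac{1\{X_j\in B(R)\}}{P\{X_j\in B(R)\}},\qquad v_y=Q_j^y-Q_j^{X_j}.$$

By (A.1), $e_j\in\mathcal H_{j^*}$. Also $v_y\in\mathcal H_{j^*}$ whenever $\rho_j\ne0$ and $y\in B(R_n+C_0h_n)$. Since $Z_I+v_y$ does not involve $X_j$, and $E\rho_j=1$,

$$E[u_j\phi(Z_I)]=\int\psi_j(y)\,E[\rho_j\phi(Z_I+v_y)]\,dy .$$

Insert the Taylor expansion

$$\phi(Z_I+v_y)=\sum_{l=0}^{q-1}\frac{\partial_{v_y}^l\phi(Z_I)}{l!}+\int_0^1\frac{(1-t)^{q-1}}{(q-1)!}\,\partial_{v_y}^q\phi(Z_I+tv_y)\,dt .$$

Because $\int\psi_j=0$, the term $l=0$ contributes nothing, and the term $l=1$ contributes

$$E[\rho_j\partial_{e_j}\phi(Z_I)]=E\partial_{e_j}\phi(Z_I)+E[(\rho_j-1)\partial_{e_j}\phi(Z_I)].$$

Apply (A.4) to the last expectation and to the terms $2\le l<q$. Apply (A.5) to the remainder. Define

$$U_j=(\rho_j-1)S_1(e_j),\qquad V_j=\rho_j\sum_{l=2}^{q-1}\frac1{l!}\int\psi_j(y)S_1(v_y)\cdots S_l(v_y)\,dy,$$

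with $V_j=0$ when $\rho_j=0$. Here we use jointly measurable versions of the $L^2$-continuous processes $(x,y)\mapsto S_k(Q_j^y-Q_j^x)$. By (A.6) and the choice of $q$,

$$\big|E\partial_{e_j}\phi(Z_I)-E[(u_j-U_j-V_j)\phi(Z_I)]\big|\le C(\tau+j^{-3\eta q})\|\psi_j\|_{L^2}\|\phi\|_\infty\le Cj^{-\gamma-2}\|\psi_j\|_{L^2}\|\phi\|_\infty. \tag{A.7}$$

*Step 3. Summation over $j$.* The $u_j$ are independent and centered, so

$$\Big\|\sum u_j\Big\|_2\le f_*^{-1/2}\Delta. \tag{A.8}$$

The $U_j$ are orthogonal. Indeed, $\rho_j-1$ is centered, while the other factor of $U_j$ and all $U_{j'}$ with $j'>j$ depend only on indices greater than $j$. By (A.6),

$$\Big\|\sum U_j\Big\|_2\le Cn^{\eta-1/2}\Delta\le Cn^{-2\eta}\Delta. \tag{A.9}$$

To estimate $V_j$, condition on $X_j=x\in B(R)$. The maps $S_1,\dots,S_l$ take values in the $L^2$ spaces of independent $\sigma$-fields. Hence $v_1\otimes\dots\otimes v_l\mapsto\prod S_k(v_k)$ extends to an operator of norm at most $M^l$ on the Hilbert tensor power $\mathcal H_{j^*}^{\otimes l}$. The $l$-th integral in $V_j$ is the image under this operator of

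$$\int\psi_j(y)(Q_j^y-Q_j^x)^{\otimes l}dy .$$

We compute the norm of this tensor in the $l$-th tensor power of $(H^s,\|\cdot\|_{(j^*)})$, where it can be expanded into $2^l$ terms. The term containing only $Q_j^x$ vanishes, since $\int\psi_j=0$. Up to sign and the order of the factors, every other term has the form

$$\int\psi_j(y)\,Q_j^y\otimes\Theta(y)\,dy,\qquad \|\Theta(y)\|=\|Q_j^0\|^{l-1}.$$

This is the image of the Hilbert space valued function $\psi_j\Theta$ under the tensor product of $\psi\mapsto c_jK_j*\psi$ with the identity. Tensoring with the identity preserves the operator norm. By (A.6), $M^l$ times the norm of each term is therefore at most

$$Cj^{\eta-1/2}j^{-3\eta(l-1)}\|\psi_j\|_{L^2}.$$

Since $l\ge2$, it follows that $\|V_j\|_2\le Cj^{-1/2-2\eta}\|\psi_j\|_{L^2}$. The Schwarz inequality gives

$$\sum\|V_j\|_2\le Cn^{-2\eta}\Delta. \tag{A.10}$$

Now define $S(g)=\sum_{j\in I}(u_j-U_j-V_j)$. This is linear in $g$ and $\mathcal F_I$-measurable. By (A.8)–(A.10),

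$$\|S(g)\|_2\le(f_*^{-1/2}+Cn^{-2\eta})\,C_1\sqrt d\,\|g\|_{(n)} .$$

Summing (A.7) and using $d\le n$, we bound the left side of (A.3) by

$$Cn^{-\gamma-3/2}\Delta\|\phi\|_\infty\le Cn^{-\gamma-1}\|g\|_{(n)}\|\phi\|_\infty .$$

If $n_0$ is large enough, independently of $L$, these bounds imply (A.2) and (A.3). The Claim is proved.

*Step 4. Removing the Gaussian term.* Take $n\ge n_0$, $d=1$ and $I=\{j:j>n\}$. A function $g$ as in the lemma belongs to $\mathcal H_n$, because $R_n\ge R+1$. Apply the Claim to $\phi(\cdot+tg)$ and integrate over $0\le t\le1$. This gives

$$|E\phi(Z_I+g)-E\phi(Z_I)|\le(A+1)\|g\|_{(n)}\|\phi\|_\infty .$$

As $L\to\infty$, $Z_I\to W^{(n)}$ in mean square in $\mathbb H$. The same inequality therefore holds for $W^{(n)}$, which proves the lemma for $n\ge n_0$.

For $n<n_0$, the variable $W^{(n)}$ is the sum of $W^{(n_0)}$ and an independent term. The result then follows from the case $n=n_0$ and (2.2). ∎
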